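# Fast Computation of Near-Exact Certified Robustness for ReLU Networks with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum adversarial distortion of a ReLU network is hard to approximate, and the fast certificates in use do not guarantee closeness to it. We show that noise in the biases removes this hardness, whatever the weights are. Fix $1<p<\infty$, the depth, and a bound on the $\ell_p$ operator norms of the layers, and add independent logistic noise of scale $s$ to each bias. We give a deterministic algorithm, **Fast-Cov**, whose certificates are valid for every network. (1) It finds the worst-case margin over an $\ell_p$ ball of radius $\epsilon$, up to any fixed multiple of $\epsilon$, in time $O(N)\cdot2^{O((\epsilon/s)^p)}$ with probability $0.99$. Here $N$ is the size of the network. (2) For radii $O(s)$, with the same probability, it decides robustness exactly and certifies the minimum distortion within any fixed ratio $1+\alpha$, in linear time. (3) For smooth activations such as GELU and tanh, the additive guarantee holds in the worst case, with no noise. We also show that the exponent $(\epsilon/s)^p$ is optimal under Gap-ETH.

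## 1 Introduction

Small changes to an input can alter the decision of a neural classifier (Szegedy et al., 2014). Let $g$ be the margin of the correct class over a target class, so that $x$ is adversarial when $g(x)\le0$. Robustness at $x_0$ is described by the worst-case margin and the minimum adversarial distortion,
$$\gamma(\epsilon)=\min_{x\in B_p(x_0,\epsilon)}g(x),\qquad r_0=\inf\{\epsilon\ge0:\gamma(\epsilon)\le0\},$$
where $B_p(x_0,\epsilon)$ is the closed $\ell_p$ ball. A certified lower bound is a number $\beta_L$ guaranteed to satisfy $\beta_L\le r_0$.

Weng et al. (2018) introduced two fast algorithms for such bounds, Fast-Lin and Fast-Lip. They asked whether an efficient algorithm can also guarantee the ratio $r_0/\beta_L$, and proved that a ratio of $(1-o(1))\ln n$ is NP-hard for $\ell_1$ distortion and $n$ neurons. Many tighter relaxations have followed. To our knowledge, none has a guaranteed ratio near one, together with a polynomial running time, on deep networks with arbitrary weights.

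We obtain both in a smoothed model. The weights are arbitrary, and each bias receives independent noise of level $s$. The running time depends on the depth, on the ratio $\epsilon/s$, and on the *gain* of the network, which bounds the operator norms between layers. Input dimension and width enter only through the cost of a forward pass.

The reason is structural. A ball may meet a huge number of linear regions, but on a smoothed network their gradients fall into a number of clusters that does not depend on dimension or width. A list covering these clusters can be computed, and a few steps along listed vectors reach a near-global minimum. Our contributions are:

- We give a **linear-time approximation scheme** for the worst-case margin (Theorem 3.7). For radii $O(s)$ it yields complete verification and a ratio $1+\alpha$ for the minimum distortion, with probability as close to one as desired (Corollary 3.8).
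- We determine the **smoothed complexity** of approximating the margin. Its dependence on the radius is $2^{\Theta((\epsilon/s)^p)}$, where the lower bound assumes Gap-ETH (Theorem 3.1). Polynomial time is thus possible exactly up to $\epsilon=O(s(\log N)^{1/p})$.
- We give two schemes that **leave the network unchanged**. One covers smooth activations at any fixed depth and every input (Theorem 3.9). The other covers two-layer ReLU networks at noisy inputs (Theorem 3.10).

## 2 Background and related work

### 2.1 Computing the minimum distortion exactly

Verification of ReLU networks is NP-complete (Katz et al., 2017). Complete verifiers split neurons (Bunel et al., 2020) or walk through linear regions (Jordan et al., 2019). Our branching rule uses backward coefficients, as the heuristics of Bunel et al. do. We prove that the number of splits it makes is independent of the width.

### 2.2 Computing certified lower bounds

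Fast-Lin and the method of Wong & Kolter (2018) relax each neuron separately. Salman et al. (2019) documented the resulting gap, and Mao et al. (2026) showed that multi-neuron relaxations are also incomplete. SDP-CROWN (Chiu et al., 2025) improves bound propagation by making the neurons of a layer share one $\ell_2$ budget. We use a shared budget too, but apply it to the gradient, which is the object bounded by Fast-Lip.

When all weights are independent Gaussians, a wide network is nearly linear at the scale of its adversarial examples (Bubeck et al., 2021; Bartlett et al., 2021). These proofs, like that of Allen-Zhu et al. (2019), control the neurons that can change sign. With arbitrary weights, near-linearity is false, and we replace the single gradient by a bounded list.

### 2.3 Hardness and approximation algorithms

Smoothed analysis (Spielman & Teng, 2004) studies worst-case instances after a random perturbation. Hanin & Rolnick (2019) used random biases to count linear regions, with bounds exponential in the input dimension. Soltanalian (2026) showed that parameter noise does not make exact verification over an input box easy. Theorem 3.1(b) is a version of that phenomenon. Our upper bounds show that the answer changes for $1<p<\infty$.

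Two ideas come from other fields. Measuring a function by the covering number of its gradients is due to Chatterjee & Dembo (2016). Building a small net from the trajectories of an online learner appears in Zhang (2002). The learner we use is dual averaging (Nesterov, 2009).

## 3 Approximation guarantees for ReLU networks

**Overview of our results.** Section 3.1 states the lower bound that we aim to match, and Section 3.2 defines the model. Sections 3.3 and 3.4 describe the two steps of Fast-Cov. Section 3.5 combines them, and Section 3.6 treats networks without parameter noise. The longer proofs are in the appendix.

### 3.1 Verification needs time exponential in $(\epsilon/s)^p$

**Theorem 3.1.** *Fix $p\in[1,\infty]$. There are constants $\Lambda_0,\eta_0>0$ for which the following holds on three-layer ReLU networks of gain at most $\Lambda_0$ with logistic bias noise of level $s$. Consider algorithms that solve one of these tasks, for every such network, with probability at least $3/4$:*

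- *estimate $\gamma(\epsilon)$ within $\eta_0\epsilon$;*
- *decide whether $\gamma(\epsilon)>0$;*
- *approximate $\min(r_0,\epsilon)$ from below within a fixed ratio.*

*(a) If $p<\infty$, then under Gap-ETH no such algorithm runs in time $\mathrm{poly}(N)\,2^{o((\epsilon/s)^p)}$. Nor does one run in polynomial time when $\epsilon/s=\omega((\log N)^{1/p})$.*

*(b) If $p=\infty$ and $\epsilon/s$ is a sufficiently large constant, no such algorithm runs in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

The proof and the precise form of Gap-ETH are in Appendix A.

### 3.2 Networks, gain and bias noise

From now on $1<p<\infty$ is fixed and $1/p+1/q=1$. An $m$-layer network, with $m\ge2$, is given by $y^{(0)}=x\in\mathbb R^{n_0}$ and
$$z^{(k)}=\sum_{j<k}W^{(k,j)}y^{(j)}+b^{(k)}\quad(1\le k\le m),\qquad y^{(k)}=\sigma(z^{(k)})\quad(1\le k<m).$$
Its output is the scalar $g=z^{(m)}$. This form includes convolutions and skip connections. The size $N$ counts inputs, neurons and nonzero weights. Our running times count real arithmetic operations, comparisons, powers and evaluations of $\sigma$.

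Unless stated otherwise, $\sigma(u)=\max(u,0)$, and its *slope interval* is $\mathcal I=[0,1]$. A *slope choice* $D$ consists of diagonal matrices $D^{(1)},\dots,D^{(m-1)}$ with entries in $\mathcal I$. Replacing each activation by its chosen slope gives a linear map from $y^{(j)}$ to $z^{(k)}$:
$$J_D^{(k,j)}=\sum_{j=i_0<i_1<\dots<i_t=k}W^{(i_t,i_{t-1})}D^{(i_{t-1})}\cdots D^{(i_1)}W^{(i_1,i_0)}.$$

**Definition 3.2 (Gain).** The network has gain at most $\Lambda\ge1$ if $\|J_D^{(k,j)}\|_{p\to p}\le\Lambda$ for all $D$ and $0\le j<k\le m$, and every column of every $W^{(k,j)}$ has Euclidean norm at most $\Lambda$.

For ReLU and $p\le2$, the column condition follows from the first condition with $D=0$. Without skip connections, products of consecutive layer norms bound $\|J_D^{(k,j)}\|_{p\to p}$. This is the quantity behind the Op-norm baseline of Weng et al. The algorithm receives a valid $\Lambda$ as input.

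**Definition 3.3 (Bias noise).** Noise of level $s$ adds to each bias, including the output bias, an independent variable with density $e^{-V}$, where $|V'|\le1/s$ and $V'$ is $s^{-2}$-Lipschitz.

The logistic distribution with scale $s$ is an example. Gaussian noise is treated in Section 3.7.

We use two elementary facts. Taking $D$ to be the secant slopes between two inputs gives
$$\|z^{(k)}(x)-z^{(k)}(x')\|_p\le\Lambda\|x-x'\|_p.\tag{1}$$
Next, let $D(x)$ have entries $\sigma'(z_r^{(k)}(x))$, with $\sigma'(0)=0$ for ReLU, and let $G(x)=J^{(m,0)}_{D(x)}$. Then
$$g(x)-g(x')=\int_0^1G\big(x'+t(x-x')\big)(x-x')\,dt.\tag{2}$$
This is the chain rule along the segment. If a pre-activation vanishes on a subinterval, its derivative there is zero, so the convention for $\sigma'(0)$ does not matter.

### 3.3 Step 1: Covering the gradients

Fix an accuracy $\eta\in(0,1]$.

**Definition 3.4 (Gradient cover).** A finite set $\mathcal G$ of row vectors of $\ell_q$ norm at most $\Lambda$ is a gradient cover if every $x\in B_p(x_0,\epsilon)$ has some $v\in\mathcal G$ with $\|G(x)-v\|_q\le\eta/4$.

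We build a cover by a backward pass that branches on a few neurons. Put
$$\theta=\frac{\eta}{12m\Lambda^2},\qquad\tau=\theta^q.$$
Suppose slopes $\hat D$ have been chosen for all layers after $k$. They determine the row vector $A=J_{\hat D}^{(m,k)}$. Give neuron $r$ of layer $k$ a weight and a cost:
$$w_r=\left|\frac{A_r}{\Lambda}\right|^q,\qquad c_r=\left|\frac{z_r^{(k)}(x_0)}{\Lambda\epsilon}\right|^p.$$
The weights sum to at most one, and measure how much each sign change affects the gradient. By (1), the neurons that have changed sign at any one point of the ball have total cost at most one.

**Algorithm 1 (Cover).** Start with the empty slope choice. For $k=m-1,\dots,1$, extend each current choice as follows.

1. Let $H=\{r:w_r\ge\tau c_r\}$.
2. Remove elements of $H$ in increasing order of weight, stopping before the total removed weight exceeds $\tau$. Call the remaining set $S$.
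3. Create $2^{|S|}$ children, one for each assignment of slopes in $\{0,1\}$ to $S$. Every other neuron of layer $k$ keeps its slope at $x_0$.

Return the list $\mathcal G$ of vectors $J_{\hat D}^{(m,0)}$ over all complete choices $\hat D$.

**Theorem 3.5 (Dimension-free covers).** *Algorithm 1 returns a gradient cover for every ReLU network of gain at most $\Lambda$. Under bias noise of level $s$,*
$$\mathbb E|\mathcal G|\le2^{m(K+4)},\qquad K=\left(\frac{100\Lambda^2\sqrt m}{\tau}\cdot\frac\epsilon s\right)^p.$$

The proof is in Appendix B. Its main difficulty is that $A$ depends on the later layers, and these depend on the noise in layer $k$. Since the weights are arbitrary, the network could try to steer $A$ toward the neurons that happen to be near zero. Lemma B.1 rules this out: each pre-activation has bounded density even after all the others are revealed.

### 3.4 Step 2: Certified bounds from a gradient cover

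A cover does not say where each gradient occurs, and some of its elements may occur nowhere. It still suffices for global optimization. Define
$$\bar q=\min(q,2),\qquad\zeta=\frac{\eta}{4\Lambda},\qquad B=\left(\frac{2q}{\zeta}\right)^{1/(\bar q-1)},\qquad T=\lceil B/\zeta\rceil,$$
so that $T=O_p((\Lambda/\eta)^{\max(p,2)})$. Let $\Phi(u)=(B^q+\|u\|_q^q)^{1/q}$. Its gradient satisfies $\|\nabla\Phi(u)\|_p\le1$.

**Algorithm 2 (Search).** For every $0\le t<T$ and every sequence $v_1,\dots,v_t\in\mathcal G$, evaluate $g$ at
$$x_0+\epsilon\,\nabla\Phi\big(-(v_1+\dots+v_t)/\Lambda\big).$$
Return the point $\hat x$ with the smallest value.

**Theorem 3.6.** *If $\mathcal G$ is a gradient cover, then $\hat x\in B_p(x_0,\epsilon)$ and*
$$g(\hat x)-\eta\epsilon\le\gamma(\epsilon)\le g(\hat x).\tag{3}$$

The proof is in Appendix C. At any point that is not nearly optimal, equation (2) gives a listed vector that makes progress toward the global minimizer. Such progress is possible fewer than $T$ times.

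### 3.5 Deriving near-exact lower bounds on the minimum distortion

Fast-Cov is Algorithm 1 followed by Algorithm 2. Below, $C_p$ denotes a constant depending only on $p$.

**Theorem 3.7 (Main theorem).** *For every ReLU network of gain at most $\Lambda$ and every $x_0$, Fast-Cov returns a point of $B_p(x_0,\epsilon)$ satisfying (3). Under bias noise of level $s$, with probability at least $1-\delta$ its running time is at most*
$$N\cdot\exp\Big((m\Lambda/\eta)^{C_p}\big[(\epsilon/s)^p+\ln(2/\delta)\big]\Big).$$

*Proof.* Correctness follows from Theorems 3.5 and 3.6. The branching tree has at most $m|\mathcal G|$ nodes. Each needs one backward pass and one weighted selection, both taking time $O(N)$. The search takes time $O(NT^2|\mathcal G|^T)$. By Markov's inequality, $|\mathcal G|\le2^{m(K+4)}/\delta$ with probability at least $1-\delta$. ∎

For fixed $m,\Lambda,\eta$, the time is polynomial with probability $1-1/N$ whenever $\epsilon/s=O((\log N)^{1/p})$. This matches Theorem 3.1(a).

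The noise in the output bias turns the additive guarantee into an exact decision and a ratio.

**Corollary 3.8.** *Given $s,\epsilon>0$ and $\alpha,\delta\in(0,1)$, one can compute a number $\beta_L$ that always satisfies $\beta_L\le r_0$. Under bias noise of level $s$, the following hold with probability at least $1-\delta$:*

1. *If $\gamma(\epsilon)>0$, the algorithm certifies this and returns $\beta_L=\epsilon$.*
2. *Otherwise, it also returns an adversarial example of distortion at most $\min(\epsilon,(1+\alpha)\beta_L)$.*
3. *Its running time is at most $N\exp\big([m\Lambda(1+\epsilon/s)/(\alpha\delta)]^{C_p}\big)$.*

The proof is in Appendix D.

### 3.6 Guarantees without parameter noise

A smooth activation plays the same role as noise. Suppose $\sigma'$ is $\lambda$-Lipschitz and takes values in a closed interval $\mathcal I$ of length at most two. Define the gain using this interval. GELU, SiLU, softplus, sigmoid and tanh all qualify.

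**Theorem 3.9.** *For every such network of gain at most $\Lambda$ and every $x_0$, a point of the ball satisfying (3) can be found deterministically in time*
$$N\exp\big((m\Lambda/\eta)^{C_p}[1+(\lambda\epsilon)^p]\big).$$
*Under Gap-ETH, the dependence on $\lambda\epsilon$ cannot be reduced to $2^{o((\lambda\epsilon)^p)}$.*

With one hidden ReLU layer, the randomness can come from the data.

**Theorem 3.10.** *Let $p=2$ and $g(x)=a\,\sigma(Wx+b)+b'$, where $\|a\|_2\le1$ and $\|W\|_{2\to2}\le1$. There is an algorithm that always returns a point of the ball satisfying (3). If $x_0\sim\mathcal N(\bar x,s^2I)$ for any $\bar x$, then with probability at least $1-\delta$ it takes time*
$$\mathrm{poly}(N)\exp\big((2/\eta)^{O(1)}[1+(\epsilon/(\delta s))^2]\big).$$

Both proofs are in Appendix E.

### 3.7 Discussions

**The natural scale.** Suppose inputs and pre-activations have entries of order one, and layers have spectral norms of order one. Then any constant $s>0$ covers every constant $\ell_2$ radius, in all dimensions. This is the scale, about $n_0^{-1/2}\|x_0\|_2$, of the adversarial examples studied by Bartlett et al. (2021).

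**Other perturbation sets.** For $p=2$, the search works over any closed convex subset of the ball that contains $x_0$ and admits efficient Euclidean projection (Appendix C). A spectral gain bound therefore also handles pixel constraints, $\ell_1$ balls of radius $\epsilon$, and $\ell_\infty$ balls of radius $\epsilon/\sqrt{n_0}$.

**Gaussian noise.** Let $t=\sqrt{2\ln(N/\delta)}$. Continue the potential $u^2/(2s^2)$ along its tangents outside $[-ts,ts]$ and normalize. The resulting distribution has level $s/t$ and is within total variation distance $e^{-t^2/2}=\delta/N$ of $\mathcal N(0,s^2)$. Our upper bounds thus hold for Gaussian bias noise with $s/t$ in place of $s$ and an extra failure probability $\delta$. For $p=2$ and fixed parameters, Theorem 3.7 still gives polynomial time.

**Limitations.** The time bounds of Section 3.5 concern the perturbed network, and we do not claim that noise preserves accuracy. Their constants are large, and $\Lambda$ can be exponential in the depth of an unconstrained network. The exponent $p$ is optimal for the additive problem, but the exponent in Corollary 3.8 is larger and may not be optimal.

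## 4 A worked example

We report no experiments. A small calculation shows how Fast-Cov differs from neuron-wise relaxation and from region enumeration. Take $p=2$, $x_0=0$, independent logistic variables $\xi_0,\dots,\xi_n$ of scale one, and
$$g(x)=10+\sqrt n\ln2+\xi_0-\frac1{\sqrt n}\sum_{r=1}^n\sigma(x_r+\xi_r).$$
The gain is one. The margin $g(0)$ has mean $10$ and variance below $5$, so it lies in $(2,18)$ with probability above $0.9$. In that case $r_0\ge2$. The statements below hold on this event, up to probability $o(1)$.

- **LP and Fast-Lin.** At $x=0$, the triangle relaxation lets neuron $r$ exceed its true value by $\max(\epsilon-|\xi_r|,0)/2$. For $\epsilon=13n^{-1/4}$ this lowers the output by $(1+o(1))\sqrt n\,\epsilon^2/8>18$. These methods certify only a radius $O(n^{-1/4})$.
- **Region enumeration.** About $n^{2/3}/2$ neurons have $|\xi_r|\le n^{-1/3}$, and any subset of them can change sign within the unit ball. The ball meets $2^{\Omega(n^{2/3})}$ linear regions.
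- **Fast-Cov.** Every weight $w_r$ is $1/n$. For fixed $\epsilon$ and $\eta$, the set $H$ has $O(\sqrt n)$ elements and total weight $o(1)$. Hence $S$ is empty and the cover is a single vector.

## 5 Conclusions

We have given a positive answer, in a smoothed model, to the approximation question of Weng et al. For fixed depth and gain, near-exact certification takes linear time at radii comparable to the bias noise, for arbitrary weights and in any dimension. Under Gap-ETH, the cost of approximating the margin at larger radii is $2^{\Theta((\epsilon/s)^p)}$. Smooth activations behave in the same way without randomness. Two questions remain open: the optimal dependence on depth, and the complexity for deep ReLU networks when only the input is noisy.

## A Hardness

### A.1 Definitions

We use the randomized, bounded-occurrence form of Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017).

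**Hypothesis A.1 (Gap-ETH).** There are constants $\kappa,c>0$ and $\Delta$ with the following property. Consider 3-CNF formulas on $n$ variables, each occurring in at most $\Delta$ clauses. No randomized algorithm running in time $O(2^{cn})$ distinguishes, with probability $2/3$, satisfiable formulas from formulas in which every assignment violates at least $\kappa n$ clauses.

For suitable $\kappa$ and $\Delta$, this promise problem is NP-hard (Arora et al., 1998; Papadimitriou & Yannakakis, 1991).

### A.2 Proof of Theorem 3.1

Given a formula, put $x_0=0$, $a=\epsilon n^{-1/p}$, and
$$u_i=\sigma(x_i)-\sigma(x_i-a)\in[0,a],\qquad e_i=u_i-2\sigma(u_i-a/2)=\min(u_i,a-u_i).$$
Give the positive and negative literals of variable $i$ the values $u_i$ and $a-u_i$. Let $L_C$ be the sum of the values of the literals in clause $C$. Define the three-layer network
$$g(x)=n^{-1/q}\Big(\sum_C\sigma(a-L_C)+\Delta\sum_ie_i\Big)-\frac{\kappa\epsilon}{2}.$$
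The rows and columns of its hidden weight matrices have bounded $\ell_1$ norms, so these matrices have bounded $\ell_p$ operator norms. There are $O(n)$ output weights, each of size $O(n^{-1/q})$. Hence $N=O(n)$, and the gain is at most a constant $\Lambda_0$ depending only on $\Delta$.

**Completeness.** A satisfying assignment gives $x\in\{0,a\}^n$ with $\|x\|_p\le\epsilon$ and $g(x)=-\kappa\epsilon/2$.

**Soundness.** Suppose every assignment violates at least $\kappa n$ clauses. Given any $x\in\mathbb R^n$, set variable $i$ to true when $u_i>a/2$. Its false literal then has value $e_i$. Each violated clause therefore satisfies
$$\sigma(a-L_C)+\sum_{i\in C}e_i\ge a.$$
Summing over the violated clauses gives $g(x)\ge n^{-1/q}a\kappa n-\kappa\epsilon/2=\kappa\epsilon/2$.

**Noise.** Changing one hidden bias by $\xi$ changes $g$ by $O(n^{-1/q}|\xi|)$, uniformly in $x$ and in the other biases. Logistic noise has $\mathbb E|\xi|=O(s)$. Including the output bias, the expected uniform change in $g$ is $O(sn^{1/p})$. Thus there is a constant $c_0>0$ such that, whenever $sn^{1/p}\le c_0\epsilon$, the change is below $\kappa\epsilon/4$ with probability $0.99$. Rounding all numbers to polynomially many bits does not affect this estimate.

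The two cases now have $\gamma(\epsilon)\le-\kappa\epsilon/4$ and $\inf_xg(x)\ge\kappa\epsilon/4$. Each of the first two tasks distinguishes them, with $\eta_0=\kappa/8$. For a ratio $\rho$, build the network with $\epsilon/(2\rho)$ in place of $\epsilon$. The two cases then have $r_0\le\epsilon/(2\rho)$ and $r_0=\infty$.

For $p<\infty$ we can take $(\epsilon/s)^p=\Theta(n)$, which proves the first claim in (a). For the second, pad the network with unused neurons to size $N=2^{c'n}$, where $c'>0$ is arbitrarily small. Then $(\epsilon/s)^p=\omega(n)$, so the reduction applies, and polynomial time in $N$ contradicts Hypothesis A.1. For $p=\infty$, the condition on the noise does not involve $n$, which proves (b). ∎

## B Proof of Theorem 3.5

### B.1 Correctness of the cover

The matrix $J_D^{(m,0)}$ is affine in each $D^{(k)}$. Changing the slopes one layer at a time gives
$$J_D^{(m,0)}-J_{\hat D}^{(m,0)}=\sum_{k=1}^{m-1}J_{\hat D}^{(m,k)}\big(D^{(k)}-\hat D^{(k)}\big)J_D^{(k,0)}.\tag{4}$$
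Fix $x$ in the ball. It suffices to find a complete choice $\hat D$ such that, for every $k$,
$$\big\|J_{\hat D}^{(m,k)}\big(D^{(k)}(x)-\hat D^{(k)}\big)\big\|_q\le3\Lambda\theta.\tag{5}$$
Indeed, (4) then gives $\|G(x)-J_{\hat D}^{(m,0)}\|_q\le3m\Lambda^2\theta=\eta/4$. The bound $\|J_{\hat D}^{(m,0)}\|_q\le\Lambda$ is part of Definition 3.2.

At each layer $k$, follow the child that agrees with $D(x)$ on $S$. Let $F$ be the set of neurons in this layer whose slopes at $x$ and $x_0$ differ. For $r\in F$,
$$|z_r^{(k)}(x_0)|\le|z_r^{(k)}(x)-z_r^{(k)}(x_0)|,$$
so $\sum_{r\in F}c_r\le1$ by (1). The chosen slopes are wrong only on $F\setminus S$, and
$$\sum_{r\in F\setminus S}w_r\le\sum_{r\in F\setminus H}\tau c_r+\sum_{r\in H\setminus S}w_r\le2\tau.$$
The left side of (5) is therefore at most $\Lambda(2\tau)^{1/q}\le2\Lambda\theta$.

### B.2 Size of the cover

In this subsection all pre-activations are evaluated at $x_0$.

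**Lemma B.1.** *Conditional on all other hidden pre-activations, each hidden pre-activation has density at most $\varphi=5\Lambda\sqrt m/s$.*

*Proof.* Conditioning layer by layer shows that the joint density is
$$\prod_{k<m}\prod_r\exp\Big(-V\Big(z_r^{(k)}-b_r^{(k)}-\sum_{j<k}W_{r,:}^{(k,j)}y^{(j)}\Big)\Big),$$
where $b$ denotes the unperturbed biases. Fix every coordinate except one, called $u$. Its conditional density has the form
$$f(u)\propto\exp\big(-V(u-a)-\Psi(\sigma(u))\big),\qquad\Psi(y)=\sum_iV(a_i-o_iy).$$
Here $a$ and the $a_i$ are constants, and the $o_i$ are the weights from this neuron to later hidden neurons. Definition 3.2 gives $\sum_io_i^2\le m\Lambda^2$. Hence $\Psi'$ is $\ell^{-2}$-Lipschitz, where $\ell=s/(\Lambda\sqrt m)\le s$.

Fix $u$. Let $I=[u,u+\ell]$ if $\Psi'(\sigma(u))\le0$, and $I=[u-\ell,u]$ otherwise. Since $\sigma$ is nondecreasing and 1-Lipschitz, every $u'\in I$ satisfies
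$$\Psi(\sigma(u'))\le\Psi(\sigma(u))+\tfrac12,\qquad V(u'-a)\le V(u-a)+1.$$
Thus $1\ge\int_If\ge\ell e^{-3/2}f(u)$, and $f(u)\le5/\ell$. ∎

**Lemma B.2.** *Condition on the hidden pre-activations after layer $k$. For each slope choice that Algorithm 1 extends at layer $k$, we have $\mathbb E\,2^{|S|}\le2^{K+4}$.*

*Proof.* The conditioning determines the current list of choices, and hence the weights $w_r$. The event $r\in H$ depends only on $z_r^{(k)}$. It says that $|z_r^{(k)}|\le\Lambda\epsilon(w_r/\tau)^{1/p}$. By Lemma B.1, its probability given all the other hidden pre-activations is at most
$$\pi_r=2\varphi\Lambda\epsilon\,(w_r/\tau)^{1/p}.$$

Fix an integer $t\ge\max(K,1)$ and put
$$d_r=\min(1,tw_r/\tau),\qquad Y=\sum_{r\in H}d_r.$$
We claim that $|S|\ge t$ implies $Y\ge t$. This is clear if every element of $S$ has weight above $\tau/t$. Otherwise, take the lightest element of $S$ together with all removed elements. Each has weight at most $\tau/t$, and their total weight exceeds $\tau$ by the stopping rule. They contribute more than $t$ to $Y$.

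Since $d_r\le(tw_r/\tau)^{1/q}$ and $K^{1/p}=20\varphi\Lambda\epsilon/\tau$,
$$\sum_rd_r\pi_r\le\frac{2\varphi\Lambda\epsilon}{\tau}\,t^{1/q}\sum_rw_r\le\frac{K^{1/p}t^{1/q}}{10}\le\frac t{10}.$$
Integrate out the coordinates of layer $k$ one at a time, using $e^d-1\le(e-1)d$ for $d\in[0,1]$. This gives
$$\mathbb E\,e^Y\le\prod_r\big(1+(e-1)d_r\pi_r\big)\le e^{0.18t}.$$
Therefore $\Pr(|S|\ge t)\le e^{-0.82t}$, and
$$\mathbb E\,2^{|S|}\le2^K+\sum_{t\ge1}(2e^{-0.82})^t\le2^K+8\le2^{K+4}.\qquad∎$$

By Lemma B.2 and linearity of conditional expectation, each layer multiplies the expected number of choices by at most $2^{K+4}$. There are fewer than $m$ hidden layers, which proves Theorem 3.5. ∎

## C Proof of Theorem 3.6

We use the standard smoothness inequalities for $\ell_q$ (Ball et al., 1994):
$$\tfrac12\big(\|a+d\|_q^{\bar q}+\|a-d\|_q^{\bar q}\big)\le\|a\|_q^{\bar q}+\max(1,q-1)\|d\|_q^{\bar q}.$$
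Taking roots and using concavity gives, for $a\ne0$,
$$\|a+d\|_q+\|a-d\|_q\le2\|a\|_q+2q\|d\|_q^{\bar q}\|a\|_q^{1-\bar q}.$$
Apply this to the vectors $(B,u)$ and $(0,d)$. By convexity, $\Phi(u-d)\ge\Phi(u)-\langle\nabla\Phi(u),d\rangle$. Since $\Phi\ge B$ and $2qB^{1-\bar q}=\zeta$, we obtain
$$\Phi(u+d)\le\Phi(u)+\langle\nabla\Phi(u),d\rangle+\zeta\qquad\text{whenever }\|d\|_q\le1.\tag{6}$$

All candidates lie in the ball, which gives the upper bound in (3). Let $x_0+\epsilon h^*$ be a minimizer. Suppose, for a contradiction, that every candidate has value above $\gamma(\epsilon)+\eta\epsilon$.

Start with $u_0=0$. Given $u_t$ with $t<T$, put $h_t=\nabla\Phi(u_t)$. The point $x_0+\epsilon h_t$ is a candidate. By (2), some $x$ on the segment joining it to the minimizer satisfies $G(x)(h_t-h^*)>\eta$. Choose $v\in\mathcal G$ within $\eta/4$ of $G(x)$. Since $\|h_t-h^*\|_p\le2$,
$$v(h_t-h^*)>\eta/2.\tag{7}$$
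Set $d_t=-v/\Lambda$ and $u_{t+1}=u_t+d_t$. Then $\|d_t\|_q\le1$ and $\langle d_t,h^*-h_t\rangle>2\zeta$.

Summing (6) over $t<T$ gives
$$\sum_{t<T}\langle d_t,h^*\rangle\le\|u_T\|_q\le\Phi(u_T)\le B+\sum_{t<T}\langle d_t,h_t\rangle+T\zeta.$$
Hence $2T\zeta<B+T\zeta$, which contradicts $T\ge B/\zeta$. ∎

**Convex subsets for $p=2$.** Let the allowed inputs be $x_0+\epsilon\mathcal K$, where $\mathcal K$ is closed and convex and $0\in\mathcal K\subseteq B_2(0,1)$. Starting at $h_0=0$, enumerate the trajectories
$$h_{t+1}=\Pi_{\mathcal K}\Big(h_t-\frac{\eta}{2\Lambda^2}v^\top\Big),\qquad v\in\mathcal G,$$
where $\Pi_{\mathcal K}$ is Euclidean projection. Whenever the current point is more than $\eta\epsilon$ above the minimum, (7) supplies a step that decreases $\|h_t-h^*\|_2^2$ by more than $\eta^2/(4\Lambda^2)$. Trajectories of length at most $\lceil4\Lambda^2/\eta^2\rceil$ therefore suffice.

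## D Proof of Corollary 3.8

Set $\eta=\min(1,\delta\alpha s/(8\epsilon))$ and $\epsilon_j=\epsilon(1+\alpha)^{-j}$. Let $M\ge0$ be the least integer with $\epsilon_M\le\delta s/(2\Lambda)$. Compute one cover at radius $\epsilon$. It is also a cover at every smaller radius.

For $0\le j\le M$, run Algorithm 2 at radius $\epsilon_j$ to obtain $\hat x_j$. Return the largest $\epsilon_j$ with $g(\hat x_j)>\eta\epsilon_j$, or zero if there is none. By (3), this number is at most $r_0$.

The condition $|V'|\le1/s$ gives $e^{-V(u+t)}\ge e^{-V(u)}e^{-|t|/s}$. Integrating over $t$ shows that the noise density is at most $1/(2s)$. Given the hidden biases, each $\gamma(\epsilon_j)$ is a constant plus the output noise, and so is $g(x_0)$. Therefore
$$\Pr\big(\exists j:|\gamma(\epsilon_j)|\le\eta\epsilon_j\big)\le\sum_{j\ge0}\frac{\eta\epsilon_j}{s}\le\frac\delta4,\qquad\Pr\big(0<g(x_0)\le\Lambda\epsilon_M\big)\le\frac\delta4.$$

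Suppose neither event occurs. By (3), each radius with $\gamma(\epsilon_j)>0$ is certified, and at each other radius $\hat x_j$ is adversarial. Taking $j=0$ proves item 1.

For item 2, if $g(x_0)\le0$, return $x_0$ itself. Otherwise (1) gives $\gamma(\epsilon_M)\ge g(x_0)-\Lambda\epsilon_M>0$, so $\beta_L=\epsilon_j$ for some $1\le j\le M$. Then $\hat x_{j-1}$ is adversarial and has distortion at most $\epsilon_{j-1}=(1+\alpha)\beta_L\le\epsilon$.

Item 3 follows from the running-time analysis of Theorem 3.7 with failure probability $\delta/2$, multiplied by $M+1$. ∎

## E Alternative gradient covers

### E.1 Proof of Theorem 3.9

We change only the branching rule of Algorithm 1. Put
$$K_0=(\lambda\Lambda\epsilon/\theta)^p,\qquad S=\{r:w_r>\tau/K_0\},$$
so that $|S|\le K_0/\tau$. Fix a set of at most $3/\theta$ points of $\mathcal I$ such that every point of $\mathcal I$ is within $\theta$ of one of them. Branch over all assignments of these slopes to $S$. Every other neuron keeps its slope at $x_0$.

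Given $x$ in the ball, follow a child whose slopes on $S$ are within $\theta$ of $D(x)$. A neuron with slope error above $\theta$ lies outside $S$, and its pre-activation has moved by more than $\theta/\lambda$. By (1) there are at most $K_0$ such neurons. Each has weight at most $\tau/K_0$ and slope error at most two. The left side of (5) is thus at most
$$\Lambda(\theta^q+2^q\tau)^{1/q}\le3\Lambda\theta.$$
By (4), we obtain a gradient cover of size at most $(3/\theta)^{mK_0/\tau}$. Theorem 3.6 uses the network only through (2), so it applies and gives the stated running time.

For the lower bound, replace ReLU in Appendix A by $u\mapsto(4\lambda)^{-1}\ln(1+e^{4\lambda u})$. This function has slopes in $[0,1]$ and second derivative at most $\lambda$, and it is uniformly within $1/\lambda$ of ReLU. The replacement changes $g$ by $O(n^{1/p}/\lambda)$. The reduction therefore works with $(\lambda\epsilon)^p=\Theta(n)$. ∎

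### E.2 Proof of Theorem 3.10

Absorb neurons with a zero row $W_r$ into the output bias. Put $z=Wx_0+b$ and $\theta=\eta/16$. Let $u$ be the largest number in $[0,\epsilon]$ such that
$$\sum_{r:\,|z_r|<u\|W_r\|_2}a_r^2\le\theta^2.$$
Define $H=\{r:|a_r|\ge(\theta u/\epsilon)\|W_r\|_2\}$, and let $W_H$ be the submatrix with these rows. Let $E$ be the span of the right singular vectors of $W_H$ whose singular values exceed $\theta$.

For $x$ in the ball, let $F$ be the set of neurons whose slopes have changed. Then $\sum_{r\in F}z_r^2\le\epsilon^2$. If $r\notin H$ and $|z_r|\ge u\|W_r\|_2$, then $|a_r|\le\theta|z_r|/\epsilon$. Together with the definition of $u$, this gives
$$\sum_{r\in F\setminus H}a_r^2\le2\theta^2.$$
Now $G(x)-G(x_0)=dW$, where $d_r=\pm a_r$ on $F$ and $d_r=0$ elsewhere. The rows outside $H$ contribute a vector of norm at most $\sqrt2\theta$. The rows in $H$ contribute a vector within $\theta$ of the unit ball of $E$.

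Add $G(x_0)$ to each point of a $\theta$-net of that unit ball. The resulting vectors have norm at most two and approximate every $G(x)$ within $4\theta=\eta/4$. They form a gradient cover with $\Lambda=2$. A cubic grid provides such a net with $(O(1)/\theta)^{\dim E}$ points.

It remains to bound $\dim E$. If $u>0$, then $\|W_H\|_F\le\epsilon/(\theta u)$, so
$$\dim E\le\frac{\epsilon^2}{\theta^4u^2}.$$
Each $z_r$ is Gaussian with standard deviation $s\|W_r\|_2$. For $u_0=\delta\theta^2s$,
$$\mathbb E\sum_{r:\,|z_r|<u_0\|W_r\|_2}a_r^2\le u_0/s=\delta\theta^2.$$
By Markov's inequality, $u\ge\min(\epsilon,u_0)$ with probability at least $1-\delta$. On this event $\dim E\le\theta^{-8}[1+(\epsilon/(\delta s))^2]$, and Theorem 3.6 completes the proof. ∎
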